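\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\GNE}{\mathrm{Gap}_{\mathrm{NE}}}
\newcommand{\GCCE}{\mathrm{Gap}_{\mathrm{CCE}}}
\newcommand{\RNE}{\mathfrak{R}^{\mathrm{NE}}_n}
\newcommand{\RCCE}{\mathfrak{R}^{\mathrm{CCE}}_n}
\newcommand{\G}{\mathsf{G}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\logit}{logit}

\title{Minimax Rates for Offline Learning in KL-Regularized General-Sum Games}
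\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Zhang showed that, under reference-anchored coverage, a Nash equilibrium of an $m$-player game with KL penalty weight $1/\eta$ can be learned from $n$ offline samples at rate $m\eta e^{\eta m}/n$ without pessimism. We determine the optimal rate under the same assumptions. The factor $e^{\eta m}$ can be replaced by the exponentially smaller $\cosh^{2(m-1)}(\eta/2)$, and for large $n$ no learner, pessimistic or not, improves on the resulting bound by more than a universal constant. At smaller sample sizes the rate is better still and is governed by an explicit modulus. As $m$ grows, learning has a sharp threshold at $n=S(e^\eta)^{m+o(m)}$, where $S$ is Specht's ratio. We also give a decentralized algorithm for coarse correlated equilibria with error $\mathcal O(1/n+1/T)$ after $T$ iterations, improving the previous $\tilde{\mathcal O}(1/\sqrt n+1/T)$.
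\end{abstract}

\section{Introduction}\label{sec:intro}

Offline learning in a game asks for an equilibrium when all that is known about the rewards comes from a fixed log of past play. General-sum games with many players are the natural model for markets and other systems of self-interested agents. They are also statistically demanding, since each player's departure from the logged behavior changes the distribution that every other player faces.

The usual remedy for this shift is pessimism, combined with the assumption that the log covers unilateral deviations from some equilibrium \citep{cui,zbj}. \citet{cza} took another route. They penalize each player by $\eta^{-1}$ times the KL divergence to a reference policy, and assume coverage only around that reference. Their algorithm GANE solves the estimated game with no pessimistic correction and attains a $1/n$ rate for Nash equilibria (NE). Their decentralized algorithm GAMD attains a $1/\sqrt n$ rate for coarse correlated equilibria (CCE).

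The NE bound carries a factor $e^{\eta m}$, which appears as $e^{\eta(m-1)}$ in a companion paper \citep{czb}. To our knowledge these are the best guarantees in this model, and no lower bound capturing the dependence on $m$ is known. It has therefore been unclear whether the exponential comes from the analysis, from the absence of pessimism, or from the problem itself.

We answer this question with matching upper and lower bounds. Our contributions are as follows.
\begin{enumerate}
\item \textbf{The Minimax Rate for Nash Equilibria.} We bound the gap of GANE by an explicit modulus and prove a lower bound in terms of the same modulus for every learner (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In the $1/n$ regime the optimal factor is $\cosh^{2(m-1)}(\eta/2)$, for all $m\ge2$ and $\eta>0$. For $\eta=1$ and $21$ players it is about $122$, against $e^{\eta m}\approx1.3\times10^9$. It is bounded whenever $\eta=\mathcal O(m^{-1/2})$.
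\item \textbf{A Sharp Sample Threshold.} At a fixed accuracy even fewer samples suffice. We identify $\kappa_\eta\le\eta^2/8$ such that, with $e^{Rm}$ samples, the minimax gap is exponentially small if $R>\kappa_\eta$ and of order $m$ if $R<\kappa_\eta$. This holds for both NE and CCE (Theorem~\ref{thm:threshold}). For rewards with low-order interactions we find the optimal factor, which is polynomial in $m$ (Theorem~\ref{thm:order}).
\item \textbf{Fast Rates without an Equilibrium Oracle.} With longer steps and weighted averaging, GAMD reaches a CCE of any general-sum game with the same statistical error as GANE, up to a factor of two (Theorem~\ref{thm:cce}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:coverage} introduces the coverage condition and the modulus. Sections~\ref{sec:ne} and~\ref{sec:cce} treat NE and CCE. Section~\ref{sec:related} covers related work, Section~\ref{sec:discussion} lists what remains open, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app}.

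\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Paper}&\textbf{NE Gap}&\textbf{Gap of Decentralized Algorithm}&\textbf{Lower Bound}\\\midrule
\citet{cza}&$m\eta e^{\eta m}\eps$&$m\sqrt{e^{\eta m}\eps}+m\eta/T$&No\\
\citet{czb}&$m\eta e^{\eta(m-1)}\eps$&$m\eta e^{\eta(m-1)}\eps+m^{3/2}/\sqrt T+m\alpha$&No\\
\textbf{This work}&$m\eta\,\omega(\eps)^2$&$m\eta\,\omega(\eps)^2+m\eta/T$&Yes\\\bottomrule
\end{tabular}
\caption{Leading terms under reference-anchored coverage, with $\eps=C\log(N/\delta)/n$. The modulus satisfies $\omega(\eps)^2\le\cosh^{2(m-1)}(\eta/2)\,\eps$. The decentralized bounds in the first and last rows concern CCE. The one in the middle row concerns NE of $\alpha$-potential games.}
\end{table}

\section{Problem Formulation}\label{sec:setup}

We use the model of \citet{cza}. There are $m\ge2$ players with finite action sets $\cA_i$. A context $x$ is drawn from $\rho$, the players choose $\ba=(a_1,\dots,a_m)$, and player $i$ earns $r_i^\star(x,\ba)\in[0,1]$. A joint policy $\pi$ assigns a distribution over $\ba$ to each context, with marginals $\pi_i$ and $\pi_{-i}$. We write $f(x,\cdot,\pi_{-i})$ for the vector $a_i\mapsto\E_{\ba_{-i}\sim\pi_{-i}(\cdot|x)}f(x,a_i,\ba_{-i})$. For uncountable context spaces, $\rho$ and $\mu$ below are densities and all policies are measurable. Throughout,
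\[
k=m-1,\qquad L=e^\eta,
\]
and $\kl(\cdot\|\cdot)$ is the KL divergence between Bernoulli laws.

\subsection{KL-Regularized Objectives}
Player $i$ has a known reference policy $\nu_i$, and $\nu_{-i}=\prod_{j\ne i}\nu_j$. For $\eta>0$, the value and the best-response value are
\[
V_i^\pi(x)=\E_{\ba\sim\pi(\cdot|x)}r_i^\star(x,\ba)-\eta^{-1}\KL\big(\pi_i(\cdot|x)\|\nu_i(\cdot|x)\big),\qquad
V_i^{\dagger,\pi_{-i}}(x)=\max_{\pi_i'}V_i^{\pi_i'\times\pi_{-i}}(x).
\]
Fix a context. For $g\in\mathbb R^{\cA_i}$, let $\Phi_i(g)=\eta^{-1}\log\E_{\nu_i}e^{\eta g}$ and let $\G_i(g)\propto\nu_ie^{\eta g}$ be the Gibbs distribution. The Gibbs variational identity and Hoeffding's lemma give
\begin{align}
\langle\sigma,g\rangle-\eta^{-1}\KL(\sigma\|\nu_i)&=\Phi_i(g)-\eta^{-1}\KL(\sigma\|\G_i(g)),\label{eq:gibbs}\\
\Phi_i(g+h)&\le\Phi_i(g)+\langle\G_i(g),h\rangle+\tfrac\eta2\|h\|_\infty^2.\label{eq:smooth}
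\end{align}
A strategy is \emph{anchored} if it equals $\G_i(g)$ for some $g\in[0,1]^{\cA_i}$. A profile is anchored if it is a product of anchored strategies. By \eqref{eq:gibbs}, all best responses are anchored.

\subsection{Target Equilibria}
Let $\gap_i(\pi,x)=V_i^{\dagger,\pi_{-i}}(x)-V_i^\pi(x)$. The total exploitability $\sum_i\E_{x\sim\rho}\gap_i(\pi,x)$ is denoted by $\GNE(\pi)$ for product policies and by $\GCCE(\pi)$ for arbitrary joint policies.

\subsection{Offline Learning Model}
The data are $n$ i.i.d.\ samples $(x_\tau,\ba_\tau,\mathbf r_\tau)$ with $(x_\tau,\ba_\tau)\sim\mu$ and $r_{\tau,i}=r_i^\star(x_\tau,\ba_\tau)+\xi_{\tau,i}$. Given $(x_\tau,\ba_\tau)$, each $\xi_{\tau,i}$ is centered and $1$-sub-Gaussian. The learner has classes $\cQ_i\ni r_i^\star$ of $[0,1]$-valued functions with $|\cQ_i|\le N$, where $N\ge2$. Let $\hat Q_i$ minimize $\sum_\tau(f(x_\tau,\ba_\tau)-r_{\tau,i})^2$ over $f\in\cQ_i$, and put $\cZ_i=\hat Q_i-r_i^\star$.

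\section{Unilateral Data Coverage}\label{sec:coverage}

\subsection{Reference-Anchored Concentrability and the Minimax Risk}

\begin{assumption}[Reference-Anchored Unilateral Concentrability; \citealp{cza,czb}]\label{ass}
For all $i$, $x$ and $\ba$, we have $\rho(x)\,\nu_{-i}(\ba_{-i}|x)\le C\mu(x,\ba)$.
\end{assumption}
The original statement bounds $\rho\,\pi_i'\,\nu_{-i}/\mu$ by $C_{\mathrm{uni}}=C$ for every deviation $\pi_i'$. The two forms are equivalent because deterministic deviations are the worst case. We abbreviate
\[
\eps_{n,\delta}=\frac{C\log(N/\delta)}n,\qquad\eps_n=\frac{C\log N}n.
\]
For given $(m,\eta,C,N)$, the minimax risk $\RNE$ is the infimum over learners of the supremum of $\E\,\GNE(\hat\pi)$ over instances satisfying Assumption~\ref{ass}. A learner may be randomized and may know everything about the instance except $r^\star$. Allowing correlated outputs defines $\RCCE\le\RNE$.

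\subsection{The Anchored Shift Modulus}

The data control $\cZ_i$ when the opponents follow $\nu_{-i}$, but the gap depends on $\cZ_i$ when they follow an anchored profile. Earlier analyses bound this shift by the largest density ratio. An anchored strategy, however, approaches the ratio $e^\eta$ only on actions that it rarely plays. The following quantity accounts for this.

For $p\in I:=[\frac1{1+L},\frac12]$, let $B_1,\dots,B_k$ be i.i.d.\ Bernoulli$(p)$ under $\E_p$. Define
\[
W_p=\prod_{j=1}^k\frac{L^{B_j}}{1-p+pL},\qquad F(\lambda)=\max_{p\in I}\E_p\frac{W_p^2}{W_p+\lambda}\quad(\lambda\ge0).
\]
Thus $W_p$ is the likelihood ratio of $k$ Bernoulli$(q)$ variables to $k$ Bernoulli$(p)$ variables, where $q=pL/(1-p+pL)\ge\frac12$. The function $F$ is continuous, positive and strictly decreasing, with $F(0)=1$. For $\eps>0$, the \emph{anchored shift modulus} $\omega(\eps)$ is the unique solution in $(0,1)$ of
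\[
\omega=F(\omega/\eps).
\]
It depends only on $m$, $\eta$ and $\eps$, and it increases with $\eps$.

\begin{lemma}[Change of Measure]\label{lem:transfer}
Fix a context. For every anchored profile $\sigma_{-i}$, every function $z$ of $\ba_{-i}$ with $|z|\le1$, and every $\eps>0$,
\[
(\E_{\sigma_{-i}}z)^2\le\omega(\eps)^2\big(1+2\,\E_{\nu_{-i}}z^2/\eps\big).
\]
\end{lemma}

Two constants describe the modulus:
\[
K=\cosh^{2k}(\eta/2),\qquad\kappa_\eta=\frac\eta{1-e^{-\eta}}-1-\log\frac\eta{1-e^{-\eta}}.
\]
Here $\cosh^2(\eta/2)$ is the Kantorovich constant of $L$, and $e^{\kappa_\eta}$ is Specht's ratio $S(L)$. Note that $K=e^{\eta k}\big(\frac{1+e^{-\eta}}2\big)^{2k}$ and $K\le e^{k\eta^2/4}$.

\begin{lemma}[Size of the Modulus]\label{lem:size}
(a) We have $\omega(\eps)^2\le K\eps$ for all $\eps>0$, and $\omega(\eps)^2\ge K\eps/2$ for $\eps\le\frac12e^{-2\eta k}$.
(b) If $\ell>0$ and $\log(1/\eps)\ge k\kappa_\eta+\eta\sqrt{k\ell/2}+2\ell$, then $\omega(\eps)\le e^{-\ell}$.
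\end{lemma}

\section{Minimax-Optimal Nash Equilibria}\label{sec:ne}

GANE \citep{cza} computes the estimates $\hat Q_i$ and returns any regularized NE of the estimated game. Its output is therefore a product policy with $\hat\pi_i(\cdot|x)=\G_i(\hat Q_i(x,\cdot,\hat\pi_{-i}))$ for all $i$ and $x$. We analyze this algorithm unchanged.

\subsection{Best-Response Analysis}

Define the worst squared error against anchored opponents,
\[
\cE_i(x)=\sup_{\sigma_{-i}\text{ anchored}}\|\cZ_i(x,\cdot,\sigma_{-i})\|_\infty^2 .
\]
With $g=\hat Q_i(x,\cdot,\hat\pi_{-i})$ and $\zeta=\cZ_i(x,\cdot,\hat\pi_{-i})$, equations \eqref{eq:gibbs} and \eqref{eq:smooth} give
\begin{equation}\label{eq:cancel}
\gap_i(\hat\pi,x)=\Phi_i(g-\zeta)-\Phi_i(g)+\langle\G_i(g),\zeta\rangle\le\tfrac\eta2\,\cE_i(x).
\end{equation}
This is the first-order cancellation of \citet{cza}. Our gain comes from the next bound.

\begin{lemma}[Anchored Error]\label{lem:error}
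Under Assumption~\ref{ass}, $\sum_i\E_{x\sim\rho}\cE_i(x)\le19m\,\omega(\eps_{n,\delta})^2$ with probability at least $1-\delta$. The expectation of the left side is at most $19m\,\omega(\eps_n)^2$.
\end{lemma}

\subsection{Statistical Guarantees and Lower Bounds}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the output of GANE satisfies
\[
\GNE(\hat\pi)\le10\,m\eta\,\omega(\eps_{n,\delta})^2\le\frac{10\,m\eta\,C\cosh^{2(m-1)}(\eta/2)\log(N/\delta)}n .
\]
For $0<\alpha<10m\eta$, the middle expression is at most $\alpha$ as soon as
\[
n\ge\frac{10\,m\eta\,C\log(N/\delta)}\alpha\,\exp\Big(k\kappa_\eta+\frac\eta2\sqrt{k\log(10m\eta/\alpha)}\Big).
\]
Moreover, $\RNE\le10\,m\eta\,\omega(\eps_n)^2$, and GANE achieves this bound.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $m\ge2$, $\eta>0$, $C\ge4$, $N\ge2$ and $n\ge1$. Put $\Gamma=\min\{2m+1,\,2+2e^\eta\}$ and $\theta=\min\{1,(C-3)/\Gamma\}$. Then
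\[
\RNE\ge2^{-14}\,\theta\,\min\Big\{m\eta\,\omega(\eps_n/\theta)^2,\ \frac1{m\eta^3}\Big\}.
\]
The bound holds already with three actions per player and Gaussian noise.
\end{theorem}

\begin{corollary}[Minimax Rate]\label{cor}
Let $C\ge4$, and let $\asymp$ denote equality up to universal constants.
\begin{enumerate}
\item[(a)] For all $m,\eta,C,N$ and all sufficiently large $n$,
\[
\RNE\asymp\frac{m\eta\,C\cosh^{2(m-1)}(\eta/2)\log N}n .
\]
\item[(b)] If $\eta\le1$ or $C\ge2m+4$, then $\RNE\asymp m\eta\,\omega(\eps_n)^2$ for every $n$ with $\omega(\eps_n)\le1/(m\eta^2)$. For the remaining $(\eta,C)$, the same holds up to a further factor of at most $2m+1$.
\end{enumerate}
\end{corollary}

In these regimes pessimism offers no worst-case advantage beyond the stated factors. The next result locates the sample size at which learning first becomes possible.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
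Fix $\eta>0$, $C\ge4$, $N\ge2$ and $R>0$. Let $n=\lceil e^{Rm}\rceil$ and $m\to\infty$.
\begin{enumerate}
\item[(a)] If $R>\kappa_\eta$, then $\RCCE\le\RNE\le e^{-\Omega(m)}$.
\item[(b)] If $R<\kappa_\eta$, then $\RNE\ge\RCCE\ge\Omega(m)$.
\end{enumerate}
\end{theorem}

The reference policy has gap at most $m$, so below the threshold the data improve the worst-case gap by at most a factor independent of $m$. At $\eta=1$ the threshold exponent is $\kappa_1\approx0.123$, whereas the earlier bounds require exponent $1$.

Avoiding exponential sample sizes thus requires structure. Say that the classes have \emph{interaction order $D$} if, for all $i$, $f\in\cQ_i$, $x$ and $a_i$, the function $f(x,a_i,\cdot)$ is a sum of terms that each depend on at most $D$ opponents. This is interaction rank $D+1$ in the sense of \citet{zhan}. Polymatrix games have $D=1$.

\begin{theorem}[Low-Order Interactions]\label{thm:order}
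For $0\le D\le k$, let $K_D=\sum_{j=0}^D\binom kj\sinh^{2j}(\eta/2)$. Under Assumption~\ref{ass} and interaction order $D$, GANE satisfies $\GNE(\hat\pi)\le5m\eta K_D\,\eps_{n,\delta}$ with probability at least $1-\delta$. For $C\ge4$ and all sufficiently large $n$, the minimax NE risk over such instances is $\asymp m\eta K_D\,\eps_n$.
\end{theorem}

\subsection{Proof Sketch of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

\paragraph{Upper bound.} We show that, among density ratios $w$ of anchored profiles, $\E[w^2/(w+\lambda)]$ is maximized by some $W_p$ with $p\in I$. Cauchy--Schwarz with the weight $w+\lambda$ then uses both the small mean square of the error and its boundedness.

\paragraph{Lower bound.} Each player has an inactive action $0$ and two active actions $\pm1$. The reward for being active raises its probability from $p$ to nearly $q$. A hidden bit determines which active action is better, by an amount proportional to $W_p/(W_p+\lambda)$ evaluated on the opponents' activity. This amount is hard to detect in the data but matters at equilibrium.

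\paragraph{The stability step.} A learner could try to avoid the uncertain profiles by making players less active, and the perturbation itself pushes the best responses in that direction. We use monotonicity and the Hellinger distance to show that every policy either keeps the hidden bits relevant to all $m$ players or already has a large gap.

\section{Fast Rates for Coarse Correlated Equilibria}\label{sec:cce}

Every NE is a CCE, so the issue here is whether the fast rate can be reached without an equilibrium oracle. The cancellation \eqref{eq:cancel} fails for correlated policies, which leads to the $1/\sqrt n$ bound of \citet{cza}. Algorithm~\ref{alg} changes GAMD in two ways: the step $1/t$ becomes $4/(t+3)$, and later iterates receive more weight. The cost per iteration is the same.

\begin{algorithm}[h]
\caption{Long-Step GAMD (at context $x$)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} least-squares estimates $\hat Q_i$, references $\nu_i$, parameter $\eta$, number of iterations $T$.
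\State Set $h_i^{(1)}=0$ for every player $i$.
\For{$t=1,\dots,T$}
\State Each player plays $\pi_i^{(t)}=\G_i(h_i^{(t)})$.
\State Each player sets $h_i^{(t+1)}=(1-\gamma_t)h_i^{(t)}+\gamma_t\hat Q_i(x,\cdot,\pi_{-i}^{(t)})$, where $\gamma_t=4/(t+3)$.
\EndFor
\State \textbf{Output:} $\bar\pi(\cdot|x)=\sum_t\beta_t\prod_i\pi_i^{(t)}$, where $\beta_t=2(t+2)/(T(T+5))$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees of Long-Step GAMD}

\begin{lemma}[Regret with a Margin]\label{lem:regret}
Let $g_1,\dots,g_T\in[0,1]^{\cA_i}$ and $f_t(\sigma)=\langle\sigma,g_t\rangle-\eta^{-1}\KL(\sigma\|\nu_i)$. Let $h_1=0$, $h_{t+1}=(1-\gamma_t)h_t+\gamma_tg_t$ and $\sigma_t=\G_i(h_t)$. Then every anchored $\sigma$ satisfies
\[
\sum_{t=1}^T\beta_t\Big[f_t(\sigma)-f_t(\sigma_t)+\frac1{2\eta}\KL(\sigma\|\sigma_t)\Big]\le\frac{4\eta}T .
\]
\end{lemma}

\begin{theorem}\label{thm:cce}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
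\[
\GCCE(\bar\pi)\le\frac{4m\eta}T+19\,m\eta\,\omega(\eps_{n,\delta})^2\le\frac{4m\eta}T+\frac{19\,m\eta\,CK\log(N/\delta)}n .
\]
The bound also holds when each $\gap_i(\bar\pi,x)$ is replaced by its positive part.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{thm:cce}}
Passing from estimated to true rewards adds $\langle\sigma_t-\sigma,\zeta_t\rangle$ to the regret in round $t$, where $\zeta_t$ is the estimation error against the current opponents. This term is linear in $\sigma_t-\sigma$, while the margin in Lemma~\ref{lem:regret} is at least quadratic in it. Their difference is at most $\eta\|\zeta_t\|_\infty^2$, which Lemma~\ref{lem:error} controls.

\section{Related Work}\label{sec:related}

\paragraph{Pessimism and Offline Equilibrium Learning.} \citet{cui} and \citet{zbj} obtain $1/\sqrt n$ rates in unregularized games under coverage anchored at an equilibrium, which is a different assumption from ours. \citet{zhan} introduced interaction rank and showed that it makes distribution shift polynomial in the number of players. Their transfer theorem would give a factor of order $(2k)^{2D}e^{\eta(D+1)}$ here, and Theorem~\ref{thm:order} finds the optimal one. Its proof uses the low-degree projection of a likelihood ratio, a standard tool in testing \citep{kwb}.

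\paragraph{KL Regularization and Fast Rates.} Upper and lower bounds for a single agent appear in \citet{zhao} and \citet{ji}. Pessimism-free fast rates for two-player zero-sum games are due to \citet{zcj} and \citet{chenetal}. The closest works are \citet{cza,czb}, from which we take the model, the coverage condition, GANE, GAMD and \eqref{eq:cancel}. The second of these also gives a decentralized $1/n$ rate in $\alpha$-potential games, with an additive error $m\alpha$.

\paragraph{Bounded-Range Distributions.} An anchored strategy and its reference form a bounded-range pair in the sense of differential privacy \citep{dr}. \citet{ddr} proved that identical binary mechanisms are the worst case for nonadaptive composition, and computed the maximal KL divergence $\kappa_\eta$. See \citet{hm} for sharp concentrated-privacy bounds. Steps 1 and 3 in the proof of Lemma~\ref{lem:extremal} are a version of the reduction of \citet{ddr}. Step 2 confines the extremizer to $I$, which our lower bound needs. Moduli of continuity are a classical route to minimax rates \citep{dl}, and a threshold at the exponential of a KL divergence also occurs in importance sampling \citep{cd}.

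\paragraph{Negative Terms in Regret Bounds.} \citet{hzc} use negative quadratic regret terms to absorb corrupted feedback for strongly convex losses. Theorem~\ref{thm:cce} applies this idea to estimation error in self-play. Linearly increasing averaging weights follow \citet{lsb}.

\section{Discussion}\label{sec:discussion}

Three questions remain. First, our finite-sample bounds need not match when $\omega(\eps_n)>1/(m\eta^2)$. For $\eta>1$ and $C<2m+4$, they can also differ by a factor $\mathcal O(m)$ before the $1/n$ regime begins. Second, for CCE we match the threshold exponent, but we do not know whether correlation can reduce the factor $K$ at very large $n$. Third, Theorem~\ref{thm:cce} does not decide whether GAMD with its original step size has a fast rate.

\section{Conclusion}\label{sec:conclusion}

Under reference-anchored coverage, an exponential dependence on the number of players is unavoidable, but it is much milder than earlier bounds indicated. Specht's ratio determines when learning becomes possible, and the Kantorovich constant determines the eventual $1/n$ rate for Nash equilibria. Solving the estimated game attains both limits without pessimism. Decentralized mirror descent achieves the same guarantees for coarse correlated equilibria.

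\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $\varphi_\lambda(w)=w^2/(w+\lambda)=w-\lambda+\lambda^2/(w+\lambda)$. It is convex on $w\ge0$, and $\varphi_\lambda(cw)=c\,\varphi_{\lambda/c}(w)$ for $c>0$.

\begin{lemma}[Extremal Profiles]\label{lem:extremal}
If $w$ is the density of an anchored profile $\sigma_{-i}$ with respect to $\nu_{-i}$, then $\E_{\nu_{-i}}\varphi_\lambda(w)\le F(\lambda)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Under $\nu_{-i}$ we have $w=\prod_{j=1}^kY_j/M_j$, where the $Y_j\in[1,L]$ are independent and $M_j=\E Y_j$. We modify the factors without decreasing $\E\varphi_\lambda(w)$.

\emph{Step 1: two-point factors.} A convex function on $[1,L]$ lies below its chord. Conditioning on the other factors, we may therefore replace each $Y_j$ in turn by $L^{B_j}$, where $B_j$ is Bernoulli with parameter $p_j=(M_j-1)/(L-1)$.

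\emph{Step 2: parameters in $I$.} Consider one factor $w_1$ with parameter $p\in(0,1)$. Put $o=p/(1-p)$ and $q=Lo/(1+Lo)$. Then
\begin{align*}
\E\varphi_\lambda(w_1)&=\frac{q^2}{q+\lambda p}+\frac{(1-q)^2}{1-q+\lambda(1-p)}
=\frac1{1+\lambda}+\frac{\lambda^2}{1+\lambda}\cdot\frac{(q-p)^2}{(q+\lambda p)(1-q+\lambda(1-p))}\\
&=\frac1{1+\lambda}+\frac{\lambda^2}{1+\lambda}\cdot\frac{(L-1)^2\,o}{[L+\lambda+L(1+\lambda)o]\,[1+\lambda+(1+\lambda L)o]} .
\end{align*}
The reciprocal of the last fraction has the form $c_1/o+c_2+c_3o$ with positive coefficients. So the expression increases up to $o_*$ and decreases afterwards, where
\[
o_*^2=\frac{c_1}{c_3}=\frac{L+\lambda}{L(1+\lambda L)}\in[L^{-2},1].
\]
Since $p\in I$ means $o\in[L^{-1},1]$, projecting $p$ onto $I$ does not decrease $\E\varphi_\lambda(w_1)$, for any $\lambda$. By continuity this includes $p\in\{0,1\}$. Conditioning on the product $c$ of the other factors and using $\varphi_\lambda(cw_1)=c\,\varphi_{\lambda/c}(w_1)$, we may project each $p_j$ in turn.

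\emph{Step 3: equal parameters.} Among the maximizers of $\E\varphi_\lambda(w)$ over the compact set $I^k$, take one that minimizes $\sum_jM_j$. Suppose two of its values differ, say $M_1\ne M_2$, and replace both by $\sqrt{M_1M_2}$. The parameters stay in $I$ and $M_1+M_2$ strictly decreases.

The variable $Y_1Y_2\in\{1,L,L^2\}$ keeps its mean $M_1M_2$. Its mass at $L^2$, which is $(M_1M_2-M_1-M_2+1)/(L-1)^2$, increases. Its law therefore changes by a positive multiple of $(L,-(L+1),1)$. Such a change does not decrease the expectation of a convex function, and the normalizer $\prod_jM_j$ is unchanged. We obtain a maximizer with a smaller sum, a contradiction. Hence all $p_j$ are equal and the maximum is $F(\lambda)$.
\end{proof}

To prove Lemma~\ref{lem:transfer}, let $\omega=\omega(\eps)$, $\lambda=\omega/\eps$ and $u=\E_{\nu_{-i}}[w|z|]$. Cauchy--Schwarz, $z^2\le|z|$ and $F(\lambda)=\omega$ give
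\[
u^2\le\E_{\nu_{-i}}\varphi_\lambda(w)\cdot\E_{\nu_{-i}}[(w+\lambda)z^2]\le\omega u+\frac{\omega^2}\eps\E_{\nu_{-i}}z^2 .
\]
Now use $\omega u\le(\omega^2+u^2)/2$ and rearrange.\qed

\subsection{Proof of Lemma~\ref{lem:size}}

For a single binary factor $w_1$ with any $p\in[0,1]$, put $M=1-p+pL$ and $q=pL/M$. Since $1/M=1-q+q/L$,
\begin{equation}\label{eq:chi}
\E_pw_1^2=(1-q+qL)(1-q+q/L)=1+4q(1-q)\sinh^2(\eta/2)\le\cosh^2(\eta/2).
\end{equation}
Equality holds at $p=1/(1+L)$. Hence $\max_{p\in I}\E_pW_p^2=K$.

Next, with $M_*=\eta L/(L-1)$,
\[
\kl(q\|p)=\eta q-\log M=M_*(1-1/M)-\log M .
\]
This is maximized at $M=M_*$, with value $\kappa_\eta$. The logarithmic-mean inequalities $\sqrt L\le(L-1)/\eta\le(1+L)/2$ place $M_*$ in $[\frac{2L}{1+L},\frac{1+L}2]$, which is the range of $M$ over $I$. Thus
\begin{equation}\label{eq:maxkl}
\max_{p\in I}\kl(q\|p)=\kappa_\eta .
\end{equation}
The bound $\kappa_\eta\le\eta^2/8$ follows from $\kl(q\|p)=\int_0^\eta s\,q_s(1-q_s)\,ds$, where $\logit q_s=\logit p+s$.

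(a) Let $\lambda=\omega/\eps$. Then $\omega^2/\eps=\lambda F(\lambda)\le K$. Jensen's inequality gives $\lambda\eps=F(\lambda)\ge1/(1+\lambda)$. If $\eps\le\frac12L^{-2k}$, then $\lambda(1+\lambda)\ge2L^{2k}$, so $\lambda\ge L^k\ge W_p$. Hence $\lambda F(\lambda)\ge K/2$.

(b) For $s\in(0,1]$ we have $w/(w+\lambda)\le(w/\lambda)^s$. Under $\E_q$, $\log W_p$ is a sum of $k$ independent terms, each with range $\eta$ and mean at most $\kappa_\eta$. By Hoeffding's lemma,
\[
\omega=\max_{p\in I}\E_q\frac{W_p}{W_p+\lambda}\le(\eps/\omega)^s\exp\big(ks\kappa_\eta+ks^2\eta^2/8\big).
\]
So $\omega\le e^{-\ell}$ whenever $\log(1/\eps)\ge k\kappa_\eta+ks\eta^2/8+\ell/s+\ell$. For $s=\min\{1,\sqrt{8\ell/(k\eta^2)}\}$, the last three terms sum to at most $\eta\sqrt{k\ell/2}+2\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:error} and Theorem~\ref{thm:upper}}

\paragraph{Step 1: Regression.} Fix $f\in\cQ_i$ and put $\Delta=f-r_i^\star$. If $\hat Q_i=f$, then $\sum_\tau(\Delta_\tau^2-2\Delta_\tau\xi_{\tau,i})\le0$, where $\Delta_\tau=\Delta(x_\tau,\ba_\tau)$. Sub-Gaussianity and the inequality $e^{-t/8}\le1-t/9$ on $[0,1]$ give
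\[
\E e^{-(\Delta_\tau^2-2\Delta_\tau\xi_{\tau,i})/4}\le\E_\mu e^{-\Delta^2/8}\le e^{-\E_\mu\Delta^2/9}.
\]
Therefore $\Pr(\hat Q_i=f)\le e^{-n\E_\mu\Delta^2/9}$. Summing over $f$ yields $\E\exp(n\E_\mu\cZ_i^2/9)\le N$. Let $\bar e=\frac1m\sum_i\E_\mu\cZ_i^2$. By convexity $\E e^{n\bar e/9}\le N$, so Markov's and Jensen's inequalities give
\begin{equation}\label{eq:reg}
\Pr(C\bar e>9\eps_{n,\delta})\le\delta,\qquad\E[C\bar e]\le9\eps_n .
\end{equation}

\paragraph{Step 2: Distribution shift.} Let $S_i(x)=\sum_{a_i}\E_{\nu_{-i}}\cZ_i(x,a_i,\ba_{-i})^2$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:cover}
\sum_i\E_\rho S_i\le mC\bar e .
\end{equation}
Since $|\cZ_i|\le1$, Lemma~\ref{lem:transfer} gives $\cE_i(x)\le\omega(\eps)^2(1+2S_i(x)/\eps)$ for every $\eps>0$. Hence
\[
\sum_i\E_\rho\cE_i\le m\,\omega(\eps)^2(1+2C\bar e/\eps).
\]
Taking $\eps=\eps_{n,\delta}$ or $\eps=\eps_n$ and applying \eqref{eq:reg} proves Lemma~\ref{lem:error}.

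\paragraph{Step 3: Conclusion.} Combine Lemma~\ref{lem:error} with \eqref{eq:cancel}. The explicit forms follow from Lemma~\ref{lem:size}, with $\ell=\frac12\log(10m\eta/\alpha)$ in part (b).\qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

\paragraph{Step 1: A family of games.} All our lower bounds use the following construction. Its inputs are $p\in I$ and symmetric functions $y,z$ on $\{0,1\}^k$ with $|z|\le y\le\frac12$. Recall that $q=pL/(1-p+pL)\ge\frac12$.

Let $\cA_i=\{-1,0,1\}$ and $d=\lfloor\log_2N\rfloor\ge\frac12\log N$. The contexts are $0,1,\dots,d$, with $\rho(0)=1-\theta$ and $\rho(x)=\theta/d$ for $x\ge1$. At context $0$ the references are uniform and the rewards vanish, so all gaps there are nonnegative. At $x\ge1$, set $\nu_i(\pm1)=p/2$ and $\nu_i(0)=1-p$. For $b\in\{\pm1\}^{m\times d}$, set
\[
r_i^b(x,\ba)=|a_i|\big(1-y(|\ba_{-i}|)\big)+b_{i,x}\,a_i\,z(|\ba_{-i}|)\in[0,1],
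\]
where $|\ba_{-i}|=(|a_j|)_{j\ne i}$. The class $\cQ_i=\{r_i^b\}_b$ has at most $2^d\le N$ elements. The noises are independent standard Gaussians, and $P_b$ denotes the law of the data.

Start from $\mu(x,\ba)=\rho(x)\max_j\nu_{-j}(\ba_{-j}|x)/C$. The sum
\[
\sum_{\ba}\max_j\nu_{-j}(\ba_{-j}|x)=\E_\nu\max_j\frac1{\nu_j(a_j|x)}
\]
equals $3$ at $x=0$. At $x\ge1$ it equals $(1-p)^{m-1}+\frac2p(1-(1-p)^m)\le\min\{2m+1,2/p\}\le\Gamma$. The total mass is thus at most $(3+\theta\Gamma)/C\le1$. Put the remaining mass on $(x,\ba)=(1,\boldsymbol0)$. Then Assumption~\ref{ass} holds.

If $x\ge1$ and $a_i\ne0$, then $\nu_i(a_i)=p/2$ is the smallest reference probability, so the maximum defining $\mu$ is attained at $j=i$. Consequently,
\begin{equation}\label{eq:info}
\sum_{\ba}\mu(x,\ba)\,a_i^2\,z(|\ba_{-i}|)^2=\frac{2\theta}{dC}\,\E_pz^2\qquad(x\ge1).
\end{equation}

Given a policy $\pi$ and a context $x\ge1$, write
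\[
t_i=\pi(a_i\ne0),\qquad y_i=\E_\pi y(|\ba_{-i}|),\qquad z_i=\E_\pi z(|\ba_{-i}|).
\]
The best response of player $i$ is nonzero with probability $q_i$, where
\begin{equation}\label{eq:qi}
\logit q_i=\logit q-\eta y_i+\log\cosh(\eta z_i)\in[\logit q-\eta y_i,\ \logit q].
\end{equation}
Here we used $0\le\log\cosh(\eta z_i)\le\eta|z_i|\le\eta y_i$. Conditionally on being nonzero, the best response equals $b_{i,x}$ with probability $e^{\eta z_i}/(2\cosh\eta z_i)$. For product policies, $y_i$, $z_i$ and $q_i$ are functions of $t=(t_1,\dots,t_m)$ alone, and we put $J(t)=\sum_i\kl(t_i\|q_i)$.

\paragraph{Step 2: Reduction to testing.} We use Assouad's method \citep{tsy}.

\begin{lemma}\label{lem:assouad}
Suppose $\E_pz^2\le\eps_n/(16\theta)$. Let $s>0$ and $0<u\le1/\eta$. Suppose that every $t\in[0,1]^m$ with $J(t)<s$ has $z_i\ge u$ and $t_i\ge\frac14$ for all $i$. Then, for every learner with product output, some $b$ satisfies
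\[
\E\,\GNE(\hat\pi)\ge\frac\theta4\min\Big\{\frac s\eta,\frac{m\eta u^2}{12}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\hat b_{i,x}$ be the more likely of $\pm1$ under $\hat\pi_i(\cdot|x)$, with ties broken toward $+1$. By \eqref{eq:gibbs}, $\eta\,\gap_i(\hat\pi,x)$ is the KL divergence from $\hat\pi_i$ to the best response. By the chain rule, it equals $\kl(t_i\|q_i)$ plus $t_i$ times the divergence between the conditional laws of the sign. If $z_i\ge u$ and $\hat b_{i,x}\ne b_{i,x}$, the latter divergence is at least
\[
\kl\Big(\frac12\,\Big\|\,\frac{e^{\eta z_i}}{2\cosh\eta z_i}\Big)=\log\cosh(\eta z_i)\ge\frac{\eta^2u^2}3 .
\]
Treating the cases $J(t)\ge s$ and $J(t)<s$ separately, we obtain
\[
\eta\sum_i\gap_i(\hat\pi,x)\ge\min\Big\{\frac sm,\frac{\eta^2u^2}{12}\Big\}\cdot\#\{i:\hat b_{i,x}\ne b_{i,x}\}.
\]
If $b$ and $b'$ differ in one entry, \eqref{eq:info} gives
\[
\KL(P_b\|P_{b'})=\frac{4n\theta\,\E_pz^2}{dC}\le\frac{\log N}{4d}\le\frac12 .
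\]
By Pinsker's inequality their total variation distance is at most $\frac12$. For uniform $b$, each $\hat b_{i,x}$ is therefore wrong with probability at least $\frac14$. Averaging over $b$ and $x\sim\rho$ proves the claim.
\end{proof}

\paragraph{Step 3: The least favorable perturbation.} Let $\eps=\eps_n/\theta$, $\omega=\omega(\eps)$ and $\lambda=\omega/\eps$. Let $p$ attain $F(\lambda)$, and set
\[
v=\frac14\min\Big\{\omega,\frac1{m\eta^2}\Big\},\qquad y=z=\frac v\omega\cdot\frac{W_p}{W_p+\lambda}\in[0,\tfrac14].
\]
The function $z$ increases in each coordinate. It satisfies
\[
\E_qz=\frac v\omega F(\lambda)=v,\qquad\E_pz^2\le\frac{F(\lambda)}{16\lambda}=\frac\eps{16}.
\]

\paragraph{Step 4: Stability.} Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. We write $H(t,t')$ for the distance between Bernoulli laws. Recall that $H^2\le\KL$, that $H^2$ is subadditive over products, and that $|t-t'|\le H(t,t')$. We also use
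\begin{equation}\label{eq:hell}
\big|\sqrt{\E_Pz}-\sqrt{\E_{P'}z}\big|\le H(P,P')\quad(0\le z\le1),\qquad H(t,t')\le\tfrac14|\logit t-\logit t'| .
\end{equation}
The first is the triangle inequality for the vectors $\sqrt{zP}$ and $\sqrt{zP'}$. The second holds because the curve $(\sqrt t,\sqrt{1-t})$ has speed $\frac12\sqrt{t(1-t)}\le\frac14$ in the parameter $\logit t$.

Suppose $J(t)<v/16$, so that $\sum_jH^2(t_j,q_j)\le v/16$. We first bound $z_i$ from above. Put $t_j^+=\max\{t_j,q\}$. Since $q_j\le q$ by \eqref{eq:qi}, we have $H(t_j^+,q)\le H(t_j,q_j)$. Monotonicity of $z$ and \eqref{eq:hell} give
\[
\sqrt{z_i(t)}\le\sqrt{z_i(t^+)}\le\sqrt v+\tfrac14\sqrt v .
\]
Thus $y_i=z_i\le2v$ for all $i$. Now \eqref{eq:qi} and \eqref{eq:hell} give
\[
\sum_jH^2(q_j,q)\le m\eta^2v^2/4\le v/16 .
\]
By Minkowski's inequality, $(\sum_jH^2(t_j,q))^{1/2}\le\frac12\sqrt v$. Applying \eqref{eq:hell} again yields $z_i\ge v/4$. Also $t_i\ge q-\frac12\sqrt v\ge\frac14$.

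\paragraph{Step 5: Conclusion.} Since $\eta^2v\le1$ and $v\le1$, we have $\eta v\le1$. Lemma~\ref{lem:assouad} therefore applies with $s=v/16$ and $u=v/4$. Because $m\eta^2v\le\frac14$, the second term in its minimum is the smaller one. Hence
\[
\RNE\ge\frac{\theta m\eta v^2}{768}=\frac\theta{12288}\min\Big\{m\eta\,\omega^2,\frac1{m\eta^3}\Big\},
\]
which proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor}(a), Lemma~\ref{lem:size}(a) shows that, for large $n$, the first term is the minimum and $\theta\,\omega(\eps_n/\theta)^2\ge K\eps_n/2$. For (b), use $\omega(\eps_n/\theta)\ge\omega(\eps_n)$. We have $\theta\ge\frac18$ if $\eta\le1$, $\theta=1$ if $C\ge2m+4$, and $\theta\ge1/(2m+1)$ always. The upper bounds come from Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

For (a), choose $c>0$ with $\kappa_\eta+\eta\sqrt{c/2}+2c<R$. For large $m$, Lemma~\ref{lem:size}(b) applies to $\eps_n$ with $\ell=cm$. Hence $\RNE\le10m\eta e^{-2cm}$. We now prove (b).

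\paragraph{Step 1: Instances that the data cannot distinguish.} Let $p$ attain \eqref{eq:maxkl}, and choose $q'\in(p,q)$ with $\kl(q'\|p)>R$. Put $\Delta=(q-q')/4$. Use the family of Appendix~\ref{app:lower} with
\[
y\equiv\min\{\tfrac12,4\Delta/\eta\},\qquad z(B)=y\,\mathbf 1\Big\{\sum_{j=1}^kB_j\ge q'k\Big\}.
\]
The numbers $p,q,\Delta,y$ do not depend on $m$, and $\theta\ge1/(2+2L)$. Let $P_0$ be the law of the data when every $b_{i,x}$ is replaced by $0$. By \eqref{eq:info} and the Chernoff bound,
\[
\KL(P_b\|P_0)=\frac{nm\theta}C\,\E_pz^2\le nm\,e^{-k\,\kl(q'\|p)}\longrightarrow0
\]
uniformly in $b$. Every joint policy has $|\GCCE|\le m(1+\eta^{-1}\log(2/p))$. Generating the data from $P_0$ instead of $P_b$ therefore changes the expected gap in game $b$ by $o(m)$.

Under $P_0$ the output is independent of $b$. It thus suffices to show that the gap of a fixed joint policy $\pi$, averaged over uniform $b$, is $\Omega(m)$ uniformly in $\pi$.

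\paragraph{Step 2: No joint policy works for all signs.} Fix $x\ge1$. Let $\tilde M=1-p+pe^{\eta(1-y)}$ and $\tilde q=pe^{\eta(1-y)}/\tilde M$. Then $\tilde q\ge q-\eta y/4\ge q-\Delta$. For every $b$,
\[
\eta V_i^{\dagger,\pi_{-i}}(x)=\log\tilde M+\log\big(1-\tilde q+\tilde q\cosh\eta z_i\big).
\]
The term of $V_i^\pi$ that involves $b_{i,x}$ averages to zero. By data processing,
\[
\eta\,\E_bV_i^\pi(x)\le\eta(1-y)t_i-\kl(t_i\|p)=\log\tilde M-\kl(t_i\|\tilde q).
\]
Hence
\[
\eta\,\E_b\gap_i(\pi,x)\ge\kl(t_i\|\tilde q)+\log\big(1-\tilde q+\tilde q\cosh\eta z_i\big),
\]
and both terms are nonnegative.

Let $\bar t=\frac1m\sum_it_i$. If $\bar t\le q-2\Delta$, Pinsker's and Jensen's inequalities give $\sum_i\kl(t_i\|\tilde q)\ge2m\Delta^2$. Otherwise, for $k\ge1/\Delta$ and each $i$, the $[0,1]$-valued variable $\frac1k\sum_{j\ne i}|a_j|$ has mean at least $\bar t-1/k\ge q'+\Delta$. It is then at least $q'$ with probability at least $\Delta$, so $z_i\ge y\Delta$.

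In both cases, $\sum_i\E_b\gap_i(\pi,x)\ge c'm$ for a constant $c'>0$ independent of $m$ and $\pi$. The contexts $x\ge1$ have total mass $\theta$, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:order}}

\paragraph{Upper bound.} Let $w=\prod_{j\ne i}w_j$ be the density of an anchored profile. Expand it as $w=\sum_Sw_S$, where $S$ ranges over sets of opponents and $w_S=\prod_{j\in S}(w_j-1)$. Under $\nu_{-i}$ the $w_S$ are mutually orthogonal. Those with $|S|>D$ are also orthogonal to every function of at most $D$ opponents.

The chord bound and \eqref{eq:chi} give $\E(w_j-1)^2\le\sinh^2(\eta/2)$. So $\psi=\sum_{|S|\le D}w_S$ satisfies $\E_{\nu_{-i}}\psi^2\le K_D$. For each $x$ and $a_i$,
\[
\big(\E_{\nu_{-i}}[w\cZ_i]\big)^2=\big(\E_{\nu_{-i}}[\psi\cZ_i]\big)^2\le K_D\,\E_{\nu_{-i}}\cZ_i^2 .
\]
Thus $\cE_i\le K_DS_i$. By \eqref{eq:cancel} and \eqref{eq:cover}, $\GNE(\hat\pi)\le\frac12m\eta K_DC\bar e$. Now \eqref{eq:reg} gives the bounds in probability and in expectation.

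\paragraph{Lower bound.} Take $p=1/(1+L)$, so that $q=\frac12$, and let $\psi$ be the above truncation of $W_p$. Equality holds in \eqref{eq:chi}, so $\E_q\psi=\E_p\psi^2=K_D$. In the family of Appendix~\ref{app:lower}, take
\[
z=\gamma\psi,\qquad y\equiv\gamma\|\psi\|_\infty,\qquad\gamma=\sqrt{\frac{\eps_n}{16\theta K_D}} .
\]
These rewards have interaction order $D$, and $\E_pz^2=\eps_n/(16\theta)$.

By continuity there is $c\in(0,\frac14]$, independent of $n$, such that $\max_j|t_j-\frac12|\le c$ implies $z_i\ge\gamma K_D/2$ for all $i$. For large $n$ we have $y\le\frac12$, and \eqref{eq:qi} gives $|q_j-\frac12|\le\eta y/4\le c/2$ for all $t$. Moreover, $J(t)<c^2/4$ implies $|t_j-q_j|\le c/2$ for all $j$.

So, for large $n$, Lemma~\ref{lem:assouad} applies with $s=c^2/4$ and $u=\gamma K_D/2$. Since $u\to0$, it eventually gives the lower bound $\theta m\eta u^2/48=m\eta K_D\eps_n/3072$.\qed

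\subsection{Proof of Lemma~\ref{lem:regret}}

Let $U_t=\eta^{-1}\KL(\sigma\|\sigma_t)$. By \eqref{eq:gibbs},
\[
U_t=\Phi_i(h_t)-\langle\sigma,h_t\rangle+\eta^{-1}\KL(\sigma\|\nu_i),\qquad f_t(\sigma)-f_t(\sigma_t)=\langle\sigma-\sigma_t,g_t-h_t\rangle-U_t .
\]
Since $\gamma_t\le1$, every $h_t$ lies in $[0,1]^{\cA_i}$. Hence \eqref{eq:smooth} gives
\[
U_{t+1}-U_t\le-\gamma_t\langle\sigma-\sigma_t,g_t-h_t\rangle+\eta\gamma_t^2/2 .
\]
Combining these relations with $\gamma_t=4/(t+3)$,
\[
f_t(\sigma)-f_t(\sigma_t)+\frac{U_t}2\le\frac{t+1}4U_t-\frac{t+3}4U_{t+1}+\frac{2\eta}{t+3}.
\]
Multiply by $t+2$ and sum over $t$. The right side telescopes to at most $\frac32U_1+2\eta T$.

Write $\sigma=\G_i(g)$ with $g\in[0,1]^{\cA_i}$. Then $U_1=\Phi_i(0)-\Phi_i(g)+\langle\sigma,g\rangle\le\eta/2$ by \eqref{eq:smooth}. Dividing by $\sum_t(t+2)=T(T+5)/2$ proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:cce}}

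Fix $i$ and $x$. Let $\sigma$ be the true best response to $\bar\pi_{-i}=\sum_t\beta_t\pi_{-i}^{(t)}$, which is an anchored strategy. Put
\[
\sigma_t=\pi_i^{(t)},\qquad g_t=\hat Q_i(x,\cdot,\pi_{-i}^{(t)}),\qquad\zeta_t=\cZ_i(x,\cdot,\pi_{-i}^{(t)}).
\]
The true payoff vector in round $t$ is $g_t-\zeta_t$. Convexity of $\KL(\cdot\|\nu_i)$, followed by Lemma~\ref{lem:regret} and Pinsker's inequality, gives
\begin{align*}
\gap_i(\bar\pi,x)&\le\sum_t\beta_t\big[f_t(\sigma)-f_t(\sigma_t)+\langle\sigma_t-\sigma,\zeta_t\rangle\big]\\
&\le\frac{4\eta}T+\sum_t\beta_t\Big[\|\sigma_t-\sigma\|_1\|\zeta_t\|_\infty-\frac{\|\sigma_t-\sigma\|_1^2}{4\eta}\Big]
\le\frac{4\eta}T+\eta\sum_t\beta_t\|\zeta_t\|_\infty^2 .
\end{align*}
Each $\pi_{-i}^{(t)}$ is anchored, so $\gap_i(\bar\pi,x)\le4\eta/T+\eta\,\cE_i(x)$. The right side is nonnegative, so it also bounds the positive part. Sum over $i$, average over $x$, and apply Lemmas~\ref{lem:error} and~\ref{lem:size}(a).\qed

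\end{document}
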